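# Active causal structure learning with advice at additive cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a causal DAG $G^*$ from its essential graph by adaptive interventions, given a possibly wrong advice DAG. Choo, Gouleakis and Bhattacharyya showed that $O(\max\{1,\log\psi\}\cdot\nu_1)$ atomic interventions suffice, where $\nu_1$ is the verification number of $G^*$ and $\psi$ measures the error of the advice. We replace this multiplicative overhead by an additive one. Our deterministic polynomial time algorithm uses
$$\nu_1+O\big(\min\{\eta,\ \log B,\ \sigma\log(2+\psi/\sigma)\}\big)$$
interventions. Here $\eta$ counts the wrongly advised edges, $B$ counts the Markov equivalent DAGs that are at least as close to the advice as $G^*$, and $\sigma\le 3\nu_1$ measures disagreement about covered edges. As a function of these four parameters, the overhead is optimal up to constants, even for randomized algorithms. The same method gives the sharp bound $\nu_1+\eta$, and the bound $\nu_1+\log_2(1/P(G^*))$ when the advice is a distribution $P$. We also obtain an additive guarantee for bounded size interventions.

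## 1 Introduction

A *causal directed acyclic graph* (DAG) records which variables directly influence which others. Observational data determine it only up to Markov equivalence, and the remaining edge directions must be found by interventions. Even a learner who guesses the true DAG $G^*$ needs some interventions to confirm the guess. The least number that suffices, with at most $k$ variables per intervention, is the *verification number* $\nu_k(G^*)$.

A guess is often available from an expert or an earlier study. Choo, Gouleakis and Bhattacharyya [CGB23] asked how to use such advice when it may be wrong. They gave an algorithm whose cost is $\nu_k(G^*)$ times a factor logarithmic in an error measure $\psi$.

That guarantee lets one local error multiply the cost of the whole graph. Take a star on $m$ vertices together with $\nu-1$ disjoint edges. Let $G^*$ root the star at its center, and let the advice root it at a leaf and be correct elsewhere. Only one edge is wrong, yet $\psi=m-1$ and the guarantee is $O(\nu\log m)$. We show that on every graph one can pay the verification number once and pay separately for the errors. In this example the cost is at most $\nu+1$.

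### 1.1 Our contributions

- **Testing a hypothesis without waste.** For any proposed orientation, we find one vertex whose intervention either exposes a wrong arc or lowers the remaining verification cost of the unknown DAG by one (Lemma 6).
- **Adaptive search with additive overhead.** For every $k$, we strengthen the main theorem of [CGB23] to a bound of $\nu_k(G^*)$ plus a term depending only on $k$ and the errors of the advice (Theorem 9).
- **Explicit constants and other forms of advice.** We handle advice that is an arbitrary orientation, possibly cyclic, or a distribution over DAGs (Theorem 11). The latter was raised as an open direction in [CGB23].
- **Matching lower bounds.** For atomic interventions, our overhead is optimal as a joint function of all four error parameters (Theorem 12).

As in [CGB23], we assume causal sufficiency, faithfulness and ideal interventions.

### 1.2 Paper organization

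Section 2 gives background and related work. Section 3 states the results, and Section 4 explains the ideas and the algorithm. All proofs are in Appendix A.

## 2 Preliminaries and Related Work

Logarithms are in base 2, and $n$ is the number of vertices. We write $[G]$ for the Markov equivalence class of a DAG $G$, and $\mathcal E(G)$ for its essential graph. An orientation is *moral* if it is acyclic and has no v-structure, so that every parent set is a clique. An arc $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$, and $\mathcal C(G)$ is the set of covered edges of $G$, taken without directions. We write $\mathrm{vc}(F)$ for the vertex cover number of an edge set $F$, and $\omega(H)$ for the clique number of a graph $H$.

### 2.1 Ideal interventions

An intervention $S\subseteq V$ reveals the direction of each edge that it *cuts*, meaning each edge with exactly one end in $S$. It is *atomic* if $|S|=1$. A DAG in $[G^*]$ is *consistent* with an intervention set $\mathcal I$ if it agrees with $G^*$ on all cut edges. The graph $\mathcal E_{\mathcal I}(G^*)$ orients exactly the edges on which all consistent DAGs agree.

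A search algorithm, randomized or not, must end with $\mathcal E_{\mathcal I}(G^*)=G^*$. A vertex is *live* if it touches an unoriented edge, and *settled* otherwise.

**Theorem 1 ([HB12]).** *The graph $\mathcal E_{\mathcal I}(G^*)$ has no partially directed cycle and no induced subgraph $a\to b-c$. Its chain components (the connected components of its undirected part) are chordal. The consistent DAGs are exactly those obtained by choosing a moral orientation of each chain component independently.*

It follows that all vertices of a chain component $C$ have the same parents outside $C$. Hence an edge of $C$ is covered in a consistent DAG $G$ if and only if it is covered in $G[C]$. We call $C$ *nontrivial* if it has an edge.

**Theorem 2 ([GRE84, BP93]).** *A connected chordal graph $H$ on $n$ vertices has at most $n$ maximal cliques and at most $n$ minimal separators, and these can be listed in polynomial time. For any nonnegative vertex weights, there is a maximal clique $K$ such that every component of $H-K$ has at most half the total weight.*

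We call such a clique *balanced*. Recall that $X$ is a minimal separator if $H-X$ has at least two *full* components, meaning components whose neighborhood is all of $X$.

### 2.2 Verifying sets

**Theorem 3.** *Let $G$ be a DAG.*

1. *([CSB22]) The edges $\mathcal C(G)$ form a forest, and $\mathcal E_{\mathcal I}(G)=G$ if and only if $\mathcal I$ cuts all of them. Moreover, $\nu_1(G)=\mathrm{vc}(\mathcal C(G))$ and $\lceil\nu_1(G)/k\rceil\le\nu_k(G)\le\lceil\nu_1(G)/k\rceil+1$.*
2. *([CGB23]; see also [PSS22]) For every $G'\in[G]$, we have $\nu_1(G')\le2\nu_1(G)$.*

Reversing a covered edge preserves the equivalence class [Chi95]. So a covered edge of $G^*$ is oriented exactly when it has been cut. Let $F(\mathcal I)$ be the set of uncut covered edges of $G^*$, and define the *residual verification number*
$$s(\mathcal I)=\mathrm{vc}(F(\mathcal I)).$$
It starts at $\nu_1(G^*)$, never increases, and is zero exactly when the search is complete. The algorithm does not know it.

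### 2.3 Adaptive search with advice

**Definition 4 ([CGB23]).** Let $\widetilde G\in[G^*]$ be the advice, and let $\widetilde V$ be a minimum vertex cover of $\mathcal C(\widetilde G)$. Let $N^r(\widetilde V)$ be the set of vertices within $r$ hops of $\widetilde V$ in the skeleton. Let $h$ be the least $r$ for which this set contains both ends of every edge of $\mathcal C(G^*)$. Let $\rho(\widetilde V,U)$ be the set of endpoints of the edges inside $U$ that stay unoriented after atomic interventions on $\widetilde V$. Then
$$\psi=\max_{\widetilde V}\big|\rho(\widetilde V,N^h(\widetilde V))\big|\le n.$$

**Theorem 5 ([CGB23]).** *A deterministic polynomial time algorithm recovers $G^*$ with $O(\max\{1,\log\psi\}\cdot\nu_1(G^*))$ interventions if $k=1$, and with $O(\max\{1,\log\psi\}\cdot\log k\cdot\nu_k(G^*))$ interventions if $k>1$.*

To our knowledge, this is the best published guarantee with advice on general graphs. It builds on the clique separator algorithms of [CSB22, CS23].

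### 2.4 Other related work

**Search on trees.** If the essential graph is an undirected tree, the task is to find its root. Greenewald et al. [GKS+19] study this under a prior. Dinitz and Dong [DD26a] study a predicted root at distance $\eta$ from the true one. They note that walking from the prediction takes $\eta+1$ queries, rule out $O(\log\eta)$ on general trees, and achieve $O(p\log\eta)$ on trees of pathwidth $p$. They treat distributional predictions in [DD26b]. Our bound $\nu_1+\eta$ extends the first of these facts to all essential graphs. Their pathwidth bound is incomparable with our results.

**Exact learning.** We use the majority vote of the halving algorithm [Lit88]. Combining it with certificates is a classical way to bound membership queries [Heg95, HPRW96], and gives roughly the certificate size *times* the logarithm of the number of candidates. In our setting the product becomes a sum.

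**Counting equivalent DAGs.** Our counting routine adapts the root-picking recursion of [HJY15] and the Clique-Picking method of [WBL21], so that it tracks the distance to a reference DAG.

## 3 Results

### 3.1 A structural property of verification

**Lemma 6 (Progress or refutation).** *Suppose $\mathcal E_{\mathcal I}(G^*)\neq G^*$, and let $O$ be any orientation of its unoriented edges. In polynomial time one can find a vertex $v=\mathrm{Probe}(O)$ such that intervening on $v$ has at least one of the following effects.*

- *Progress: $s(\mathcal I)$ decreases by one.*
- *Refutation: a previously unoriented edge becomes oriented opposite to $O$.*

*If $O$ is moral on every chain component, the lemma holds with the refuted edge required to be incident to $v$.*

A search that uses $\mathrm{Probe}$ and meets $M$ refutations therefore costs at most $\nu_1(G^*)+M$, however it changes its hypothesis between steps.

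### 3.2 Adaptive search with additive overhead

**Definition 7 (Error measures).** Let $d(G)$ be the number of edges on which $G\in[G^*]$ differs from the advice $\widetilde G$. Define
$$\eta=d(G^*),\qquad B=|\{G\in[G^*]:d(G)\le\eta\}|,\qquad \sigma=\mathrm{vc}\big(\mathcal C(G^*)\,\triangle\,\mathcal C(\widetilde G)\big).$$

**Lemma 8.** *We have $\sigma\le\min\{3\nu_1(G^*),\,2\eta,\,3\log B\}$.*

The following is our main result. We read $\sigma\log(2+\psi/\sigma)$ as $0$ when $\sigma=0$.

**Theorem 9.** *Given $\mathcal E(G^*)$, advice $\widetilde G\in[G^*]$ and a size bound $k\ge1$, Algorithm 1 runs in deterministic polynomial time and adaptively finds $\mathcal I$ with $\mathcal E_{\mathcal I}(G^*)=G^*$, where*

1. *$|\mathcal I|\le\nu_1(G^*)+O\big(\min\{\eta,\ \log B,\ \sigma\log(2+\psi/\sigma)\}\big)$ if $k=1$;*
2. *$|\mathcal I|\le\nu_k(G^*)+1+O\big(\min\{\eta,\ \log B,\ \lceil\sigma/k\rceil\log(k+\psi)\}\big)$ if $k>1$.*

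The algorithm is told none of the error parameters. Since $\sigma\le3\nu_1(G^*)$ and $\lceil\sigma/k\rceil\le3\nu_k(G^*)$, the last term of each minimum already implies Theorem 5. In that term, the logarithm multiplies only the disagreement $\sigma$. For $k>1$, the product of $\log\psi$ and $\log k$ also becomes a sum.

The term $\log B$ gives a guarantee on each individual instance.

**Corollary 10.** *Suppose the skeleton has maximum degree $\Delta$. Let $\mathrm{OPT}$ be the least worst-case expected cost, over the DAGs within distance $\eta$ of $\widetilde G$, of a randomized search algorithm that is told $\eta$. Then Algorithm 1 uses $O(k\Delta)\cdot\mathrm{OPT}$ interventions.*

### 3.3 Explicit constants and other forms of advice

**Theorem 11.** *In each case below, a deterministic polynomial time algorithm recovers $G^*$ with at most the stated number of atomic interventions.*

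- *(a) $\nu_1(G^*)+\eta$, if the advice is any orientation of the skeleton with $\eta$ wrong edges.*
- *(b) $\nu_1(G^*)+2\mu$, if the advice is $\widetilde G\in[G^*]$ and $\mu$ is the size of a largest matching of wrong edges.*
- *(c) $\nu_1(G^*)+\log(1/P(G^*))$, if the advice is a distribution $P$ on $[G^*]$. The running time assumes access to the probability of each arc conditioned on the outcomes so far.*
- *(d) $\nu_1(G^*)+\log B+2\log\lceil\log (2B)\rceil+1$, if the advice is $\widetilde G\in[G^*]$.*

*If interventions $\mathcal I$ have already been made, the same bounds hold for the remaining cost with $s(\mathcal I)$ in place of $\nu_1(G^*)$.*

By (b), if all wrong edges touch a set of $t$ variables, then the overhead is at most $2t$, however many edges are wrong. The coefficient of the leading logarithm in (c) and (d) cannot be lowered for deterministic algorithms, since binary search on a path needs $\log n-O(1)$ queries.

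### 3.4 Lower bounds

**Theorem 12.** *For each statement below, there are an essential graph and an advice DAG for which it holds.*

- *(a) Let $k=1$. Fix integers $\sigma_0\ge2$, $\psi_0,\eta_0\ge0$ and $B_0\ge1$, and put $t=\min\{\eta_0,\log B_0,\sigma_0\log(2+\psi_0/\sigma_0)\}$. Every randomized algorithm has expected cost at least $\nu_1(G^*)+t/24-1/2$ on some $G^*$ with $\sigma\le\sigma_0$, $\psi\le\psi_0$, $\eta\le\eta_0$ and $B\le B_0$.*
- *(b) Fix $k\ge1$, an even $d\ge2$ and $\varepsilon>0$. Every randomized algorithm has expected cost at least $\nu_k(G^*)+d-\varepsilon$ on some $G^*$ with $\eta=2\mu=d$.*
- *(c) Fix $k\ge2$ and $\psi_0\ge0$. Every deterministic algorithm has cost $\Omega(\log(k+\psi_0))$ on some $G^*$ with $\nu_k(G^*)\le2$, $\sigma\le2k$ and $\psi\le\psi_0$.*

Part (a) matches Theorem 9(1). Part (b) shows that the constants in Theorem 11(a) and (b) are exact. Part (c) shows that deterministic algorithms need the factor $\log(k+\psi)$ in Theorem 9(2).

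## 4 Techniques

#### Naive attempt: Verify, repair and restart

One could intervene on a verifying set of the current hypothesis, and repair the hypothesis whenever it is contradicted. A repair may change the minimum vertex cover throughout the graph, so earlier interventions need not belong to any optimal verifying set of $G^*$. The direct analysis charges $O(\nu_1(G^*))$ for each repair.

#### Tweak 1: Test the last covered edge

For a consistent hypothesis, $\mathrm{Probe}$ picks an unoriented covered arc $v\to w$ whose tail is latest in a topological order. If the outcome at $v$ agrees with the hypothesis, then $w$ becomes settled too. This certifies that $w$ was a leaf of the true forest $F(\mathcal I)$, attached to $v$. The neighbor of a leaf always lies in some minimum vertex cover, so the intervention was useful however wrong the hypothesis is elsewhere.

#### Tweak 2: Let nearby DAGs vote

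To make refutations rare, we weight the DAGs by their closeness to the advice and orient each edge by weighted majority. Each refutation then removes at least half of the remaining weight. The vote may produce cycles or v-structures, which Lemma 6 allows. There can be exponentially many voters, but the vote is still computable.

**Lemma 13.** *Given $\mathcal E_{\mathcal I}(G^*)$ and $\widetilde G$, one can compute in polynomial time the number of consistent DAGs at each distance from $\widetilde G$. The same holds if the direction of one unoriented edge is prescribed.*

#### Tweak 3: Search along a ranked list

For the term involving $\psi$, we rank vertices by their proximity to $\widetilde V$ and use the following subroutine. For $k>1$, it combines the clique separators of [CSB22, CS23], the repeated squaring of [CGB23] and separating labels as in [SKDV15].

**Lemma 14.** *Suppose we are given $\mathcal E_{\mathcal I}(G^*)$, a list $x_1,\dots,x_n$ of the vertices, and a set $A$ such that every chain component meeting $A$ has at most $k$ vertices. Let $s=s(\mathcal I)\ge1$, and suppose that $A\cup\{x_1,\dots,x_m\}$ covers $F(\mathcal I)$. There is a deterministic polynomial time procedure $\mathrm{ListSearch}$, knowing neither $s$ nor $m$, that completes the search. It uses $O(s\log(2+m/s))$ interventions if $k=1$, and $O(\lceil s/k\rceil\log(k+m))$ if $k>1$.*

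#### Putting together

**Algorithm 1** (Adaptive search with additive overhead).

1. Compute a minimum vertex cover $\widetilde V$ and a proper 2-coloring of the forest $\mathcal C(\widetilde G)$. As in [CSB22], split each color class of $\widetilde V$ into the fewest possible groups of size at most $k$. Intervene on these groups, and call them $\mathcal I_0$. Stop if all edges are oriented.
2. Let $U_r$ be the set of endpoints of the unoriented edges inside $N^r(\widetilde V)\setminus\widetilde V$. List the vertices of $U_0,\ U_1\setminus U_0,\ \dots,\ U_n\setminus U_{n-1}$ in this order, followed by all other vertices.
3. Starting from $\mathcal I_0$, run three searches: that of Theorem 11(a), that of Theorem 11(d), and $\mathrm{ListSearch}$ with $A=\widetilde V$. They take turns making one intervention each, and each ignores the outcomes obtained by the other two. Stop as soon as one finishes.

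## 5 Conclusion and discussion

Imperfect advice costs only an additive amount beyond verification, and for atomic interventions we have determined the order of this amount as a function of $\eta$, $B$, $\sigma$ and $\psi$.

### 5.1 Future directions

**Bounded size interventions.** For $k>1$, our lower bounds treat terms of Theorem 9(2) separately. We do not claim that their minimum is tight for all parameter values.

**One algorithm for all measures.** Theorem 11(b) uses its own algorithm. We leave open whether $\mu$ can replace $\eta$ in Theorem 9.

## A Deferred proofs

### A.1 Preliminaries

The next two lemmas collect standard facts. Sharper forms of the clique bound appear in [SMG+20, CSB22].

**Lemma 15.** *Let $G$ be a moral orientation of a connected graph $H$.*

1. *Every vertex in the component of $H-\mathrm{Pa}(v)$ containing $v$ is reachable from $v$ in $G$. In particular, $G$ has a unique source, which reaches every vertex.*
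2. *If $H$ has an edge, then the source is the tail of a covered arc.*

*Proof.* A shortest path from $v$ in $H-\mathrm{Pa}(v)$ is induced, and its first edge points away from $v$. As there is no v-structure, every later edge points forward too. This proves (1). For (2), the second vertex of a topological order is not a source, so its parent set consists of the source alone. ∎

**Lemma 16.** *Oriented as in $G^*$, the edges of $F(\mathcal I)$ have at most $2s(\mathcal I)$ distinct tails. Also, $\sum_C\omega(C)\le4s(\mathcal I)$, where $C$ ranges over the nontrivial chain components of $\mathcal E_{\mathcal I}(G^*)$.*

*Proof.* No vertex has two incoming covered arcs, since their tails would be parents of each other. Let $Y$ be a minimum vertex cover of $F(\mathcal I)$. Each tail either lies in $Y$ or is the tail of the unique covered arc into some vertex of $Y$. This proves the first claim.

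Now work in $G^*[C]$. If $p$ is the latest parent of $x$, then $\mathrm{Pa}(x)\subseteq\mathrm{Pa}(p)\cup\{p\}$. So stepping from $x$ to $p$ lowers the in-degree by at most one, and lowers it only if $p\to x$ is covered. Take such steps from the last vertex of a maximum clique back to the source. This finds at least $\omega(C)-1\ge\omega(C)/2$ distinct tails in $C$. Summing over $C$ gives the second claim. ∎

### A.2 Progress or refutation

*Proof of Lemma 6.* Suppose first that $O$ is not moral on some chain component.

- If $O$ has a v-structure $a\to v\leftarrow b$ there, return $v$. Since $G^*$ is moral on that component, one of the two arcs is refuted.
- Otherwise $O$ has a directed cycle there. By chordality, a shortest one is a triangle $a\to v\to b\to a$. Return $v$. Either an arc at $v$ is refuted, or acyclicity now forces $a\to b$, which refutes $b\to a$.

Now suppose that $O$ is moral on every chain component. By Theorem 1 it defines a consistent DAG $G$, and by Lemma 15(2) some covered arc of $G$ is unoriented. Among these arcs, choose $v\to w$ with $v$ latest in a fixed topological order of $G$. Return $v$.

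Assume that no arc at $v$ is refuted, so that $G$ remains consistent. We show that progress occurs.

We first claim that $w$ is now settled. Any parent $u\ne v$ of $w$ in $G$ is also a parent of $v$. The arcs $u\to v\to w$ are now oriented, and they force $u\to w$. Thus all arcs of $G$ into $w$ are oriented, and $w$ is the source of $G$ on its new chain component. If that component were nontrivial, Lemma 15(2) would make $w$ the tail of an unoriented covered arc of $G$. This contradicts the choice of $v$, and the claim follows.

Since $v$ and $w$ are both settled, they have the same parents in $G^*$ as in $G$. Hence $vw$ is covered in $G^*$. It was unoriented before the intervention, so $vw\in F(\mathcal I)$.

Any other edge of $F(\mathcal I)$ at $w$ would still be uncut, and hence unoriented. As $w$ is settled, there is no such edge. So $w$ is a leaf of $F(\mathcal I)$, and its neighbor $v$ lies in some minimum vertex cover. The intervention deletes exactly the edges at $v$ from $F(\mathcal I)$, which lowers the vertex cover number by one. ∎

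### A.3 Counting DAGs by distance

*Proof of Lemma 13.* Let $q$ be an indeterminate. Give an arc weight $1$ if it agrees with $\widetilde G$, and weight $q$ otherwise. If $a\to b$ is prescribed, change the weight of $b\to a$ to $0$. The weight of an orientation is the product of its arc weights.

The desired counts are the coefficients of the total weight of the consistent DAGs. By Theorem 1, this total is the weight of the oriented edges times one factor for each chain component $H$. That factor is the total weight of the moral orientations of $H$, which we now compute.

**Cliques.** For disjoint vertex sets $X,Y$, let $c(X,Y)$ be the weight of directing all edges between them from $X$ to $Y$. For a clique $X$, let $T(X)$ be the total weight of its linear orders.

To compute $T(X)$, build an order by inserting the vertices in their $\widetilde G$-order. Inserting a vertex in front of exactly $j$ vertices already present contributes $q^j$. Use dynamic programming whose state records the positions of $a$ and $b$, when present, and finally discard the states with $b$ before $a$. This takes polynomial time.

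**Subproblems.** Let $Q$ be a connected vertex set whose neighborhood $\Gamma(Q)\subseteq V(H)\setminus Q$ is a clique. Call an acyclic orientation of $H[Q]$ *admissible* if, once all edges from $\Gamma(Q)$ are directed into $Q$, the parents of each vertex of $Q$ form a clique. Let $f(Q)$ be the total weight of the admissible orientations of $H[Q]$. We want $f(V(H))$.

An admissible orientation is moral, so it has a unique source $z$. We claim that $z$ is adjacent to every $y\in\Gamma(Q)$. Take a directed path from $z$ to a neighbor of $y$ in $Q$. If $y$ is adjacent to a vertex of the path, then it is adjacent to that vertex's predecessor, because both are parents of that vertex. Following the path backwards proves the claim.

Call a nonempty clique $X$ *terminal* if the number of full components of $H-X$ is not one. A clique with no full component is maximal, and one with at least two is a minimal separator. By Theorem 2, there are at most $2n$ terminal cliques, and we can list them.

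**Decomposition.** Fix an admissible orientation of $H[Q]$, and put $S=X_0=\Gamma(Q)$ and $Q_0=Q$. For $i=1,2,\dots$, let $z_i$ be the source of $Q_{i-1}$, and put $X_i=X_{i-1}\cup\{z_i\}$. Stop if $X_i$ is terminal. Otherwise, let $Q_i$ be the unique full component of $H-X_i$. It lies in $Q$, because it avoids $S$ and is adjacent to $z_1$.

By induction and the claim above, $X_i$ is a clique, all edges between $X_i$ and $Q\setminus X_i$ leave $X_i$, and every component of $H[Q\setminus X_i]$ is admissibly oriented. The process therefore produces:

1. a terminal clique $X$ with $S\subsetneq X\subseteq S\cup Q$;
2. an order of $X\setminus S$ in which no nonempty proper prefix forms a terminal clique together with $S$;
3. an admissible orientation of each component of $H[Q\setminus X]$.

Conversely, such data define an admissible orientation, by directing the remaining edges out of $X$. The process recovers the data from this orientation. Indeed, $z_1$ is the source of $Q$. For $i\ge 1$, the vertex $z_{i+1}$ is adjacent to all of $X_i$, so it lies in the unique full component of $H-X_i$, and it has no parent there. Thus the decomposition is a bijection.

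**Recurrence.** Let $\phi_Q(X)$ be the total weight of the orders in item 2. Classifying all orders of $X\setminus S$ by their first terminal prefix gives
$$\phi_Q(X)=T(X\setminus S)-\sum_{\substack{Y\text{ terminal}\\ S\subsetneq Y\subsetneq X}}\phi_Q(Y)\,c(Y\setminus S,X\setminus Y)\,T(X\setminus Y).$$
The bijection gives
$$f(Q)=\sum_{\substack{X\text{ terminal}\\ S\subsetneq X\subseteq S\cup Q}}\phi_Q(X)\,c(X\setminus S,Q\setminus X)\prod_{Q'}f(Q'),$$
where $Q'$ ranges over the components of $H[Q\setminus X]$.

Each $Q'$ is smaller than $Q$ and is a component of $H-X$ for a terminal $X$. So only $O(n^2)$ subproblems arise. The polynomials have degree at most $n^2$ and coefficients at most $n!$, so the computation takes polynomial time. ∎

### A.4 Bounds with explicit constants

*Proof of Theorem 11.* Each algorithm repeatedly chooses $O$ and intervenes on $\mathrm{Probe}(O)$. Starting from $\mathcal I$, at most $s(\mathcal I)$ steps make progress, and $s(\emptyset)=\nu_1(G^*)$. It remains to bound the cost of the refutations.

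(a) Let $O$ be the advice restricted to the unoriented edges. Each refutation orients a new wrong edge, so there are at most $\eta$ of them.

(b) Use the same $O$. Every current chain component is an induced subgraph of a chain component of $\mathcal E(G^*)$, so $O$ is moral on it. Hence each step either makes progress or refutes an edge at the probed vertex $v$. Whenever edges at $v$ are refuted, select one such edge $vw$ and intervene on $w$ as well. Both ends are then settled, so the selected edges form a matching of wrong edges. There are at most $\mu$ such steps, and each costs two interventions.

(c) Let $O$ give each unoriented edge a direction of probability at least $1/2$ under $P$ conditioned on consistency. A refutation at least halves the $P$-mass of the consistent DAGs. This mass starts at no more than $1$ and never falls below $P(G^*)$.

(d) Let $B(G)=|\{G'\in[G^*]:d(G')\le d(G)\}|$ and $g(i)=1/(i\lceil\log (2i)\rceil^2)$. Apply (c) with $P(G)$ proportional to $g(B(G))$. If the DAGs are sorted by $d$, the $i$-th has $B(G)\ge i$. Since $g$ is decreasing, grouping the indices by the value $j=\lceil\log(2i)\rceil$ gives
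$$\sum_G g(B(G))\le\sum_{i\ge1}g(i)\le\sum_{j\ge1}j^{-2}<2.$$
Hence $1/P(G^*)\le2B\lceil\log (2B)\rceil^2$, which yields the stated bound. The weight $g(B(G))$ depends only on $d(G)$. So Lemma 13 computes both the weights and the conditional arc probabilities in polynomial time. ∎

### A.5 Searching along a list

**Lemma 17.** *Let $H$ be a connected chordal graph with nonnegative vertex weights $w$. In polynomial time one can find a vertex $v$ such that, in every moral orientation of $H$, the vertices reachable from $v$ (including $v$) have weight at least $w(H)/(2\omega(H))$.*

*Proof.* Let $K$ be a balanced clique, and call the components of $H-K$ *branches*. For each $v\in K$, choose a clique $P_v$ of neighbors of $v$ that minimizes the weight of the component $D_v$ of $H-P_v$ containing $v$. Enlarging $P_v$ can only shrink $D_v$, so it suffices to try the maximal cliques through $v$, with $v$ removed. By Lemma 15(1), $v$ reaches weight at least $w(D_v)$ in every moral orientation.

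We claim that at most one branch is contained in no $D_v$. Suppose that $Q$ and $Q'$ are two such branches. If $u\in K$ is adjacent to $Q$, then $P_u$ meets $Q$, since otherwise $Q\subseteq D_u$. The same holds for $Q'$. A clique meets at most one branch, so no vertex of $K$ is adjacent to both.

Choose $v,v'\in K$ adjacent to $Q,Q'$ respectively. The clique $P_v$ meets $Q$, so it avoids both $v'$ and $Q'$. Then $v$ is joined to all of $Q'$ through $v'$ in $H-P_v$. This contradiction proves the claim.

The sets $D_v$ thus cover all of $H$ except at most one branch. Hence $\sum_{v\in K}w(D_v)\ge w(H)/2$, and we return a vertex maximizing $w(D_v)$. ∎

*Proof of Lemma 14.* We treat the two cases separately.

**The case $k=1$.** The vertices of $A$ are settled, so $x_1,\dots,x_m$ cover $F(\mathcal I)$ and $m\ge s$. The search is complete once these $m$ vertices are settled.

Put $w(x_i)=1/i^2$, and let $W$ be the current total weight of the live vertices. Repeat the following round, stopping as soon as all edges are oriented.

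1. Intervene on the first live vertex of the list.
2. Choose a nontrivial chain component $C$ maximizing $w(C)/\omega(C)$, and intervene on the vertex $v\in C$ given by Lemma 17.

Let $D$ be the set reachable from $v$ in $G^*[C]$. By Lemmas 16 and 17, $w(D)\ge W/(8s)$. Call the round *good* if step 2 settles all of $D$. A good round multiplies $W$ by at most $1-1/(8s)$.

We claim that at most $2s$ rounds are not good. In such a round, some $x\in D$ lies in a new nontrivial chain component $C'\subseteq C$. The source $r$ of $G^*[C]$ is not in $C'$. This is clear if $r=v$. Otherwise, $G^*$ has a directed path from $r$ through $v$ to $x$, whose edges at $v$ are oriented. Then $r\in C'$ would give a partially directed cycle.

It follows that the source $z$ of $G^*[C']$ had an unoriented incoming arc of $G^*$ before step 2, and has none afterwards. This happens at most once for each vertex. By Lemma 15(2), $z$ is the tail of an edge of the initial set $F(\mathcal I)$. The claim now follows from Lemma 16.

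After $s$ rounds, $x_1,\dots,x_s$ are settled and $W\le1/s$. After another $2s+\lceil16s\ln(m/s)\rceil$ rounds, $W\le s/m^2$. Each of $x_1,\dots,x_m$ has weight at least $1/m^2$, so at most $s$ of them are still live. Another $s$ rounds settle these. The total cost is $O(s\log(2+m/s))$.

**The case $k>1$.** Run stages with parameter $M=k,k^2,k^4,\dots$ until all edges are oriented. In a stage, mark $A$ and the first $M$ vertices of the list. Each chain component then has at most $M$ marked vertices. We show how to settle all marked vertices.

Call a nontrivial chain component *active* if it contains a marked vertex and no vertex intervened on during this stage. In each round, choose a balanced clique in every active component, with weight one on marked vertices and zero elsewhere. By Lemma 16, these cliques have at most $4s$ vertices in total. Partition their union into at most $\lceil4s/k\rceil$ sets of size at most $k$, and intervene on each set.

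A chain component is contained in, or disjoint from, every intervention made so far. So each new component inside an active one is either a clique of at most $k$ chosen vertices, or avoids the balanced clique. In the second case it keeps at most half of the marked vertices. After $\lfloor\log M\rfloor+1$ rounds, no active component remains.

Every nontrivial component with a marked vertex is now a clique of size at most $k$, and these cliques have at most $4s$ vertices in total. Within each, assign distinct labels of $\lceil\log k\rceil$ bits. For each bit position, intervene on the vertices having a one there, using at most $\lceil4s/k\rceil$ sets. This cuts every edge of these cliques, so all marked vertices are settled.

A stage costs $O(\lceil s/k\rceil\log M)$. The search ends no later than the first stage with $M\ge m$, and that stage has $M\le\max\{k,m^2\}$. Since $\log M$ doubles at each stage, the total cost is $O(\lceil s/k\rceil\log(k+m))$. ∎

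### A.6 Adaptive search with additive overhead

*Proof of Lemma 8.* We have $\sigma\le\nu_1(G^*)+\nu_1(\widetilde G)$. By Theorem 3(2), this is at most $3\nu_1(G^*)$ and also at most $3\nu_1(\widetilde G)$.

Whether an edge is covered depends only on the parent sets of its ends. These differ between $G^*$ and $\widetilde G$ only at endpoints of wrong edges. Hence $\sigma\le2\eta$.

Let $j=\min\{\eta,\nu_1(\widetilde G)\}$, so that $\sigma\le3j$. By Kőnig's theorem, the forest $\mathcal C(\widetilde G)$ has a matching of size $j$. Reversing one matching edge leaves the others covered. So reversing any subset of them gives a DAG in $[G^*]$ within distance $\eta$ of $\widetilde G$. Thus $B\ge2^j$. ∎

*Proof of Theorem 9.* We bound the cost of step 1 and then that of the three searches.

**Step 1.** Combining vertex covers of $\mathcal C(G^*)$ and of the symmetric difference shows that $|\widetilde V|\le\nu_1(G^*)+\sigma$. So $|\mathcal I_0|\le\nu_1(G^*)+\sigma$ if $k=1$. If $k>1$, then Theorem 3(1) gives
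$$|\mathcal I_0|\le\lceil|\widetilde V|/k\rceil+1\le\nu_k(G^*)+\lceil\sigma/k\rceil+1.$$

The groups are monochromatic, so they cut every edge of $\mathcal C(\widetilde G)$. Hence $F(\mathcal I_0)\subseteq\mathcal C(G^*)\setminus\mathcal C(\widetilde G)$, and $s:=s(\mathcal I_0)\le\sigma$. If $s=0$, the algorithm stops, and Lemma 8 gives the result. Assume from now on that $s\ge1$. Then $\eta\ge1$ and $B\ge2$.

**The list.** Every chain component of $\mathcal E_{\mathcal I_0}(G^*)$ either lies inside one group or avoids $\widetilde V$. In particular, $A=\widetilde V$ satisfies the size condition of Lemma 14.

A DAG is consistent with the atomic interventions on $\widetilde V$ exactly when it is consistent with $\mathcal I_0$ and agrees with $G^*$ on the components inside groups. By Theorem 1, the latter requirement leaves the other components unconstrained. Therefore $U_r=\rho(\widetilde V,N^r(\widetilde V))$ for every $r$, and $|U_h|\le\psi$.

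Each edge of $F(\mathcal I_0)$ either touches $\widetilde V$ or has both ends in $U_h$. As $U_h$ is a prefix of the list, Lemma 14 applies with $m\le\psi$.

**Step 3.** By Theorem 11, the first two searches cost at most $\sigma+\eta$ and $\sigma+O(\log B)$. The function $x\log(2+\psi/x)$ is increasing in $x>0$. So the third search costs $O(\sigma\log(2+\psi/\sigma))$ if $k=1$, and $O(\lceil\sigma/k\rceil\log(k+\psi))$ if $k>1$. Step 3 costs at most three times the least of these three bounds.

By Lemma 8, $\sigma=O(\min\{\eta,\log B\})$. Moreover, the excess $\lceil\sigma/k\rceil$ from step 1 is at most the third term of the claimed minimum. Adding the costs of steps 1 and 3 proves both bounds. All subroutines are deterministic and run in polynomial time. ∎

*Proof of Corollary 10.* Clearly $\mathrm{OPT}\ge\nu_k(G^*)$. An intervention cuts at most $k\Delta$ edges, so it has at most $2^{k\Delta}$ outcomes. The entropy bound for decision trees, applied to a uniformly random one of the $B$ candidates, gives $\mathrm{OPT}\ge(\log B)/(k\Delta)$. Now apply Theorem 9. ∎

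### A.7 Lower bounds

*Proof of Theorem 12.* A moral orientation of a tree is determined by its root, and its covered edges are the edges at the root. In (a) and (b) we choose $G^*$ at random. By averaging, it suffices to bound the expected cost of deterministic algorithms.

**Part (a), when $t\ge6\sigma_0$.** Put $g=\lfloor\sigma_0/2\rfloor$ and $d=\lfloor t/\sigma_0\rfloor-2$. Then $g\ge\sigma_0/3$ and $d\ge\max\{4,t/(2\sigma_0)\}$.

Take $g$ disjoint complete binary trees of height $d$. The advice roots each tree at its top vertex, and $G^*$ roots each at an independent, uniformly random leaf. Then $\nu_1(G^*)=g$, $\sigma\le2g\le\sigma_0$, $\eta=gd\le t$ and $\log B\le g(d+1)\le t$. Since $2^{d+2}\le2+\psi_0/\sigma_0$, we also have $\psi\le n=g(2^{d+1}-1)\le\psi_0$.

An atomic intervention has at most four outcomes, and $G^*$ has entropy $gd$. So the expected cost is at least $gd/2$, and
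$$gd/2\ \ge\ g+gd/4\ \ge\ \nu_1(G^*)+t/24.$$

**Part (a), when $t<6\sigma_0$.** Consider the following gadget with seven edges. It has an edge $uv$, two vertices $p_1,p_2$ each adjacent to both $u$ and $v$, and two leaves $\ell_1,\ell_2$ adjacent to $u$. The following three orders give moral orientations.

| Order | Covered edges | Unique minimum cover |
|---|---|---|
| $u,v,p_1,p_2,\ell_1,\ell_2$ | $uv,\ u\ell_1,\ u\ell_2,\ vp_1,\ vp_2$ | $\{u,v\}$ |
| $p_1,u,v,p_2,\ell_1,\ell_2$ | $p_1u,\ uv$ | $\{u\}$ |
| $p_1,v,u,p_2,\ell_1,\ell_2$ | $p_1v,\ uv$ | $\{v\}$ |

Take $g=\lfloor t/12\rfloor$ disjoint gadgets, or a single vertex if $g=0$. The advice uses the first order in every gadget. Independently in each gadget, $G^*$ uses the second or third order with equal probability.

Then $\nu_1(G^*)=g$ and $\sigma\le2g\le\sigma_0$. Both $\eta$ and $\log B$ are at most $7g\le t$. Also $\psi=0$, because the unique $\widetilde V$ touches every edge.

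The first intervention inside a gadget is chosen independently of that gadget's orientation. With probability at least $1/2$ it misses the unique verifying vertex, and the gadget then needs a second intervention. So the expected cost is at least $g+g/2\ge\nu_1(G^*)+t/24-1/2$.

**Part (b).** Take a complete $\Delta$-ary tree of height $d+1$, with the advice rooted at its top vertex $y_0$. Choose a uniformly random downward path $y_0,\dots,y_d$, and root $G^*$ at $y_d$. Then $\nu_k(G^*)=1$ and $\eta=2\mu=d$.

Let $T_i$ be the subtree consisting of $y_i$ and everything below it. Call step $i$ a *miss* if the $i$-th intervention avoids $T_i$. The outcome of a miss at step $j$ is determined by $y_j$. By induction, $y_{i-1}$ therefore determines whether the first $i-1$ steps are misses and, if they are, also the $i$-th intervention.

Given $y_{i-1}$, the tree $T_i$ is uniform among $\Delta$ disjoint subtrees. So the first step that is not a miss is step $i$ with probability at most $k/\Delta$. After $d$ misses, the covered edges from $y_d$ to its children are still uncut. Hence the expected cost is at least $(d+1)(1-dk/\Delta)$, which exceeds $d+1-\varepsilon$ for large $\Delta$.

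**Part (c), when $\psi_0\ge k^2$.** Take $k$ disjoint paths with $L=\lfloor\psi_0/k\rfloor\ge\lfloor\sqrt{\psi_0}\rfloor$ vertices each, and any advice. Every $G^*$ has $\nu_k(G^*)=1$, $\sigma\le2k$ and $\psi\le\psi_0$. There are $L^k$ candidates, and an intervention has at most $4^k$ outcomes. So some candidate costs at least $\frac12\log L=\Omega(\log(k+\psi_0))$.

**Part (c), when $\psi_0<k^2$.** Take a clique $u_1,\dots,u_k$. For each $i$, add two vertices adjacent exactly to $u_1,\dots,u_i$. Any order of the clique, followed by the added vertices, gives a moral orientation. Let the advice use the order $u_1,\dots,u_k$.

In the advice, $u_i$ has covered edges to both of its added vertices. So the clique is the unique minimum cover $\widetilde V$. It touches every edge, and hence every $G^*$ has $\psi=0$, $\sigma\le k$ and $\nu_k(G^*)\le2$.

The adversary directs all edges at added vertices away from the clique. It keeps an ordered partition of the clique, which starts as one block. On an intervention $S$, it splits every block into the part inside $S$ followed by the part outside $S$, and answers accordingly. Every order refining the partition remains consistent. The largest block shrinks by a factor of at most two per step, so at least $\log k=\Omega(\log(k+\psi_0))$ interventions are needed. ∎
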